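# How much correlation can Forward-Lasso adaptive shrinkage tolerate? Sharp limits for coefficients with random signs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Forward-Lasso Adaptive Shrinkage (FLASH) allows a different amount of shrinkage at each step of a selection path. We determine how large the correlations between signal and noise predictors can be if some choice of these amounts is to select the $S$ signal predictors first. The design is fixed, the signal predictors are weakly correlated among themselves, and $S$ is at most a small power of the number of predictors, $p$. The nonzero coefficients lie above the noise level and have random signs and order. The answer depends on their magnitudes through an effective sparsity $V\le S$, assumed to be at least $\log^2p$. For $V$ above $S/(2\log p)$ the limit is $(2V\log p)^{-1/2}$. Below that point it jumps to order $\log\{S/(V\log p)\}/\log p$. Our counterexamples defeat all shrinkage schedules at once, and one explicit schedule attains the limit. In one example this schedule tolerates correlations of order $1/\log p$, while the Lasso, Forward Selection and both published versions of FLASH can fail at order $(S\log p)^{-1/2}$, however they are tuned.

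## 1. Introduction

Suppose that we observe
$$Y=X\beta+\varepsilon,\qquad \varepsilon\sim N(0,\sigma^2I_n),\tag{1}$$
where the $p$ columns $X_j$ have unit length and only $S$ coefficients are nonzero. We call the corresponding predictors signal variables, and the others noise variables. Forward Selection, in the version also called orthogonal matching pursuit, repeatedly adds the predictor most correlated with the residual. So does the LARS algorithm for the Lasso [Efron et al. (2004)], but it computes the residual from shrunk coefficients.

The FLASH method of Radchenko and James (2011) interpolates between the two through a schedule $\delta_1,\delta_2,\ldots\in[0,1]$, where $0$ denotes a Lasso step and $1$ a Forward step. Their global FLASH uses a constant schedule, and their block FLASH takes a single Forward step. They proved that, given a wide gap among the coefficient magnitudes, block FLASH improves on the Lasso's correlation bound of $1/(2S-1)$. At its best their bound is about $3/(4S)$.

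With worst-case signs there is little room to do better, because $S+1$ predictors with common correlation $-1/S$ are linearly dependent. Moreover, in noiseless problems with quickly decaying coefficients, Forward Selection already works up to $1/S$ [Herzet, Drémeau and Soussen (2016)]. The simulations that favor FLASH, however, use coefficients with random signs. How much can adaptive shrinkage gain in that setting?

We answer this question when the signal variables are weakly correlated among themselves and the coefficients are sparse and above the noise level, in the sense of Section 2.3. We construct designs on which every schedule selects a noise variable too early, even a schedule chosen with knowledge of $\beta$. We then give a schedule, "tapered FLASH," that matches these counterexamples. Passing a correlation of $S^{-1/2}$ turns out to require the equivalent of about $2\log p$ Forward steps. For sufficiently spread magnitudes, slightly more than this raises the tolerable correlation to order $1/\log p$.

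The closest earlier results concern the two extreme methods. With random signs and a well-conditioned support, $L_1$ methods tolerate correlations of order $(S\log p)^{-1/2}$ [Tropp (2008)]. Candès and Plan (2009) allow order $1/\log p$, but need a uniformly random support with $S\lesssim p/(\|X\|^2\log p)$. Our support is fixed. Schnass (2018) treats Forward Selection with random signs and decaying magnitudes, under a condition that keeps the correlations below $S^{-1/2}$. These results permit more correlation among the signal variables than ours do.

Our effective sparsity is a noiseless analogue of the reciprocal signal-to-interference ratio of Fletcher, Rangan and Goyal (2012). They showed that decaying magnitudes help sequential detection for Gaussian designs when the ranking of the magnitudes is known. Multi-stage and nonconvex methods [Zhang (2013), Loh and Wainwright (2017)] can avoid correlation bounds, but they use restricted eigenvalue conditions, which we do not impose.

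Section 2 defines the schedules and states the two main theorems. Section 3 gives an example separating tapered FLASH from the existing methods, and Section 4 discusses limitations. Proofs are in the Appendix.

## 2. Methodology

### 2.1. Shrinkage schedules

Write $c=X^T(Y-X\hat\beta)$ for the current correlations. Starting from $\hat\beta=0$ and an empty active set $\mathcal A$, step $l$ of FLASH proceeds as follows.

1. Add to $\mathcal A$ the inactive variable with the largest $|c_j|$, breaking ties by index. Call this value $\Lambda_l$.
2. Let $h=(X_{\mathcal A}^TX_{\mathcal A})^{-1}c_{\mathcal A}$. Adding $(1-t)h$ to $\hat\beta_{\mathcal A}$ multiplies $c_{\mathcal A}$ by $t$. Let $[t_L,1]$ be the largest subinterval of $[0,1]$ on which no inactive $|c_j|$ exceeds $t\Lambda_l$.
3. Make this update with $t=(1-\delta_l)t_L$.

Since $t\le t_L$, every step begins with $\Lambda_l=\|c\|_\infty$. We say that a run *succeeds* if the first $S$ variables to enter are the signal variables, and that it *fails* otherwise. Radchenko and James also remove a variable whose coefficient crosses zero. Our three theorems hold with or without that modification, because no crossing occurs on the parts of the path used in the proofs.

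We measure how much shrinkage a schedule removes by its *budget*,
$$1+\sum_{l<S}\delta_l(2-\delta_l).$$
For a schedule of zeros and ones this is one more than the number of Forward steps. The budget is $1$ for the Lasso, at most $2$ for block FLASH, and at most $S$ for any schedule.

### 2.2. A tapered schedule

Fix an exponent $a\ge1$. At step $l$, tapered FLASH lowers a level $\Lambda$ continuously from $\Lambda_l$ and sets
$$t=(\Lambda/\Lambda_l)^{1+a}.$$
It continues for as long as no inactive $|c_j|$ exceeds $\Lambda$. Since $t\Lambda_l\le\Lambda$, it stops at some $t\le t_L$, so this is a FLASH step with a data-dependent $\delta_l$. The stopping level is $\Lambda_{l+1}$. Hence a variable that entered at level $\tau$ has absolute correlation $\Lambda(\Lambda/\tau)^a$ at each later level $\Lambda$.

The rule uses neither $S$, $\sigma$ nor the coefficient magnitudes. For orthonormal predictors it gives the thresholding function of the adaptive Lasso [Zou (2006)], and for $a=1$ that of the garrote [Breiman (1995)]. Asif and Romberg (2013) also reduce the weights of active variables along a homotopy path.

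### 2.3. Theoretical arguments

Let $K=\{1,\ldots,S\}$ be the support, and put $L=\log p$. Fix magnitudes $b_1\ge\cdots\ge b_S>0$ and let $\beta_i=s_ib_{\pi(i)}$ for $i\in K$. The signs $s_i$ are uniform, $\pi$ is a uniform permutation, and these are independent of each other and of $\varepsilon$. The *effective sparsity* is
$$V=\max_k\sum_{i\ge k}b_i^2/b_k^2\in[1,S].$$

Let $\mathcal D(\mu,\eta)$ be the class of designs with
$$\max_{i\in K,\ j\notin K}|X_i^TX_j|\le\mu,\qquad \max_{i\in K}\sum_{k\in K\setminus\{i\}}|X_i^TX_k|\le\eta.\tag{2}$$
The second condition allows correlations of order $1/S$ among the signal variables, the same order as in Radchenko and James. Nothing is assumed about $n$ or about correlations among the noise variables. Limits are taken as $p\to\infty$ with $\eta$ fixed, and we assume
$$S\to\infty,\qquad S\le p^{\eta},\qquad \eta b_S\ge4\sigma\sqrt L.\tag{3}$$

We begin with the counterexamples.

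**Theorem 1.** *Fix $\xi\in(0,1)$, and suppose that (3) holds for a sufficiently small $\eta$ depending only on $\xi$. Let $m\ge1$ and $W=\max(V,S/m)$, and assume $W\ge L^2$. Suppose that either*

*(a) $W\ge(1+\xi)^2S/(2L)$ and $\mu=(1+\xi)/\sqrt{2WL}$, or*

*(b) $W\le S/L$ and $\mu=1000\log\{e+S/(WL)\}/L$.*

*Then there is a design in $\mathcal D(\mu,0)$ on which, with probability tending to one, all schedules with budget at most $m$ fail.*

The schedules fail simultaneously, so no tuning rule can help. Taking $m=S$ covers every schedule, with $W=V$.

For schedules of zeros and ones we can also rule out a later recovery, after the noise variables have left. Such a schedule can be implemented as a sequence of Lasso fits with positive penalties, in which variables selected by one fit stay in the model, unpenalized, in all later fits. Block FLASH uses two fits.

**Claim 1.** *Suppose that the assumptions of Theorem 1 hold with $W$ redefined as $S/m$. Then there is a design in $\mathcal D(\mu,0)$ on which no such sequence of at most $m$ fits ends with the model $K$, whatever the response.*

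Tapered FLASH reaches the limits set by Theorem 1.

**Theorem 2.** *Fix $\xi\in(0,1)$, let $a=1/\xi$, and suppose that (3) holds for a sufficiently small $\eta$ depending only on $\xi$. Suppose that either*

*(a) $\mu\le(1-\xi)/\sqrt{2VL}$, or*

*(b) $V\le(1-\xi)^2S/(2L)$ and $\mu\le\log\{S/(2VL)\}/(16L)$.*

*Then tapered FLASH succeeds, and its path recovers the signs of $\beta$, with probability tending to one uniformly over $\mathcal D(\mu,\eta)$.*

For $V\ge L^2$, parts (a) agree up to the factors $1\pm\xi$, and parts (b) agree up to a factor depending on $\xi$. As $V$ falls through $S/(2L)$, the tolerable correlation therefore jumps from about $S^{-1/2}$ to order $1/L$. Theorem 2 needs no gap among the magnitudes. Its condition on the smallest coefficient is of order $\sqrt{\log p}$, where Radchenko and James assume order $\sqrt{S\log p}$.

The budget needed for the jump is also sharp. Suppose $S\ge2L^3$. By Theorem 1(a), a budget of $2L/(1+\xi)^2$ cannot tolerate a correlation of $S^{-1/2}$ for any magnitudes. Conversely, let the magnitudes form $q$ equally large *tiers*, constant within each tier, with ratio $r\ge2$ between consecutive tiers. Then
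$$S/q\le V\le(S/q)/(1-r^{-2}),\tag{4}$$
and Appendix C shows that tapered FLASH uses a budget of at most $q\{1+O(a\eta)\}$. If $q/(2L)$ exceeds any fixed constant larger than one, Theorem 2(b) applies for large $r$ and small $\xi$.

## 3. Comparison with the existing methods

For magnitudes proportional to the quantiles of $|N(0,1)|$, we have
$$V/S\to\max_{x>0}P(\chi_3^2\le x)/x\approx0.214.$$
In units of $(2SL)^{-1/2}$, and up to the factors $1\pm\xi$, the Lasso can then fail at $1$ and block FLASH at $\sqrt2$. Tapered FLASH succeeds up to about $2.16$, and no schedule goes further.

A large budget does not guarantee success. Weak negative correlations among the signal variables can make FLASH select coefficients of one sign first. A constant schedule then leaves a residual whose signs no longer cancel.

**Theorem 3.** *Fix $\xi\in(0,1)$, and suppose that (3) holds for a sufficiently small $\eta>0$, with $S\ge L^{12}$. Let the magnitudes form $q=\lceil3L\rceil$ tiers with ratio $2$.*

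*(a) For $\mu=400q/S$, there is a design in $\mathcal D(\mu,\eta)$ on which, with probability tending to one, global FLASH fails for all $\delta\ge3q/S$.*

*(b) For $\mu=(1+\xi)/\sqrt{2SL}$, there is a design in $\mathcal D(\mu,\eta)$ on which, with probability tending to one, global FLASH fails for all $\delta\in[0,1]$.*

For these magnitudes (4) gives $S/(2VL)\ge9/8$, so Theorem 2(b) applies with $\xi=1/20$. Table 1 combines the three theorems.

**Table 1.** Outcomes over $\mathcal D(\mu,\eta)$ in the setting of Theorem 3, each with probability tending to one.

| Method | Correlation $\mu$ | Outcome |
|---|---|---|
| Forward Selection, or global FLASH with fixed $\delta>0$ | $400\lceil3\log p\rceil/S$ | Fails on some design |
| Lasso, or global FLASH with the best $\delta$ | $(1+\xi)/\sqrt{2S\log p}$ | Fails on some design |
| Block FLASH with the best break point | $(1+\xi)/\sqrt{S\log p}$ | Fails on some design |
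| Tapered FLASH with $a=20$ | $1/(140\log p)$ | Succeeds on every design |
| Every schedule | $2000/\log p$ | Fails on some design |

## 4. Discussion

With worst-case signs, the correlation bound of Radchenko and James is within a constant factor of the best possible. With random signs, adaptive shrinkage can gain a factor of order $\sqrt{S/\log p}$ over both the Lasso and Forward Selection. In our example neither a single Forward step nor a constant level of shrinkage obtains this gain.

The results have three limitations. First, we require weak correlation among the signal variables, and have not optimized $\eta$ or the numerical constants. Second, the jump needs widely spread magnitudes. The definition of $V$ implies $b_S^2\le Vb_1^2e^{-(S-1)/V}$, so $V\le S/(2L)$ forces $b_1/b_S$ to be roughly $p/\sqrt S$ or more. Third, Theorems 1 and 3 concern the order of entry. They do not address thresholding a larger fitted model, and outside Claim 1 we do not rule out a noise variable entering and later leaving.

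## Appendix A: Preliminaries

Let $G=X_K^TX_K$ and $g_j=X_K^TX_j$, and let $z=G^{-1}X_K^TY=\beta_K+\zeta$ be the least squares fit on $K$. When $\hat\beta$ is supported in $K$, put $d=z-\hat\beta_K$. Then
$$c_K=Gd,\qquad c_j=g_j^Td+\nu_j\quad(j\notin K),\tag{5}$$
where $\nu_j$ is the inner product of $X_j$ with the part of $\varepsilon$ orthogonal to the signal variables.

By (2), the eigenvalues of $G$ lie in $[1-\eta,1+\eta]$, and so $\|g_j\|^2\le1+\eta$. The inverse of any principal submatrix of $G$ has absolute row sums at most $1/(1-\eta)\le2$. Each $\zeta_i$ and $\nu_j$ is a centered normal with variance at most $2\sigma^2$. By (3), the event
$$\mathcal E=\{|\zeta_i|\le\eta b_S\text{ and }|\nu_j|\le\eta b_S\text{ for all }i\in K,\ j\notin K\}$$
has probability at least $1-2p^{-3}$. Below, $\eta$ is small and $p$ is large.

## Appendix B: Proofs of Theorem 1 and Claim 1

**Lemma 1.** *For $W$ and $\mu$ as in Theorem 1, there are $\lfloor p/4\rfloor$ vectors $g_j\in\mathbb R^S$ with $\|g_j\|_\infty\le\mu$ and $\|g_j\|\le1$ such that $\max_jg_j^Tu\ge1+\xi/4$ for every $u\in[-1,1]^S$ that satisfies the following: in case (a), $\|u\|^2\ge(1-4\eta)W$; in case (b), at least $W/2$ entries have $|u_i|\ge1/2$.*

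*Proof.* Round the entries of $u$ away from zero to multiples of $1/S$. This preserves the hypothesis on $u$, changes each $g_j^Tu$ by at most $\mu$, and leaves at most $(2S+1)^S$ vectors.

We draw the $g_j$ independently. It suffices to show, for each rounded $u$, that $g^Tu\ge1+\xi/4+\mu$ with probability at least $p^{-\gamma}$, where $\gamma<1$ depends only on $\xi$. The construction then fails with probability at most $(2S+1)^S\exp(-\lfloor p/4\rfloor p^{-\gamma})$, which tends to zero if $\eta<1-\gamma$.

*Case (a).* Let $g$ be uniform on $\{\pm\mu\}^S$, so that $\|g\|^2=\mu^2S\le1$ and $\mu\to0$. We use Kolmogorov's lower bound [Ledoux and Talagrand (1991), Lemma 8.1]. For each $\epsilon>0$, a sum of independent centered variables bounded by $\mu$, with total variance $w^2$, exceeds $x$ with probability at least $\exp\{-(1+\epsilon)x^2/(2w^2)\}$, provided $x/w$ is large enough and $x\mu/w^2$ is small enough in terms of $\epsilon$.

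Take $\gamma=(1+\xi/2)/(1+\xi)$, $1+\epsilon=1/\gamma$, $w=\mu\|u\|$ and $x=\gamma w\sqrt{2L}$. The provisos hold because $\|u\|^2\ge L^2/2$. The probability is at least $p^{-\gamma}$, and $x\ge(1+\xi/2)\sqrt{1-4\eta}\ge1+\xi/3$.

*Case (b).* Put $x=e+S/(WL)$, $\rho=1/(8\mu^2S)$ and $k=\lceil6/\mu\rceil$. We have $1/L\le\mu\le2000\eta\le1/14$. Hence $\rho\le1/8$ and $k\le7/\mu$. Let the entries of $g$ be independent, equal to each of $\pm\mu$ with probability $\rho/2$ and to zero otherwise. Replace $g$ by zero if $\|g\|>1$.

Choose a set $J$ of $\lceil W/2\rceil\ge k$ indices with $|u_i|\ge1/2$. Since $W\le S/L$, we have $|J|\rho\le k$. Also,
$$|J|\rho/(2k)\ge W/(224\mu S)\ge1/(224000x^2).$$
The probability that $g$ has exactly $k$ nonzero entries in $J$, all with the signs of $u$, is therefore at least
$$\{|J|\rho/(2k)\}^ke^{-2|J|\rho}\ge e^{-17k\log x}\ge p^{-1/8}.$$

Independently, consider the entries outside $J$. By symmetry and Markov's inequality, with probability at least $1/2-1/4$ they contribute a nonnegative amount to $g^Tu$ and at most $1/(2\mu^2)$ of them are nonzero. On both events, $g^Tu\ge k\mu/2\ge3$ and $\|g\|^2\le7\mu+1/2\le1$. Thus $\gamma=1/4$ works. ∎

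*Proof of Theorem 1.* Take orthonormal signal variables, and noise variables
$$X_j=X_Kg_j+(1-\|g_j\|^2)^{1/2}f_j,\tag{6}$$
where the $f_j$ are any unit vectors orthogonal to the signal variables. The $g_j$ come from Lemma 1, with $g_j=0$ for the remaining columns.

Suppose that $\mathcal E$ holds and that a schedule with budget at most $m$ succeeds. An inactive signal variable has $c_i=z_i$. So the signal variables enter in decreasing order of $|z_i|$, and $\Lambda_l/b_l\in[1-\eta,1+\eta]$. Their coefficients $z_i-c_i$ move away from zero. Let $u^l=c_K/\Lambda_l\in[-1,1]^S$ at the start of step $l$. We show that some $u^l$ satisfies the hypothesis of Lemma 1.

First suppose $W=V$. If $l$ attains the maximum defining $V$, then
$$\|u^l\|^2\ge\sum_{i\ge l}\Lambda_i^2/\Lambda_l^2\ge(1-4\eta)V.$$
Group the terms of this sum by the intervals $(2^{-k-1},2^{-k}]$ containing $\Lambda_i/\Lambda_l$. Since $\sum_k4^{-k}=4/3$, some group has at least $\frac34(1-4\eta)V\ge V/2$ members. When its first member enters, all its members have $|u_i|\ge1/2$.

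Now suppose $W=S/m$. The next variable to enter has constant correlation, so $t_L\ge\Lambda_{l+1}/\Lambda_l$. Step $l$ therefore multiplies each active entry of $u^l$ by at least $1-\delta_l$. Let $A_l$ be the sum of squares of the $l$ active entries. Then $A_1=1$ and $A_{l+1}\ge1+(1-\delta_l)^2A_l$. Summing gives
$$S\le A_S+\sum_{l<S}\delta_l(2-\delta_l)A_l\le m\max_lA_l,$$
which settles case (a).

For case (b), cut the steps $1,\ldots,S$ into consecutive windows, closing a window as soon as its sum of $\delta_l$ exceeds $1/2$. There are at most $1+2(m-1)\le2m$ windows, so one has at least $S/(2m)$ steps. At the start of its last step, each variable entering in that window has $|u_i|\ge1/2$, because $\prod(1-\delta_l)\ge1-\sum\delta_l$.

In every case, Lemma 1 and (5) give a step $l$ and a noise variable $j$ with
$$c_j\ge(1+\xi/4)\Lambda_l-\eta b_S>\Lambda_l.$$
This contradicts the choice of the entering variable. ∎

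*Proof of Claim 1.* Use (6) twice for each $g_j$, once with $f_j$ and once with $-f_j$. If the final model is $K$, then all fits are supported in $K$, and one of them adds at least $S/m$ variables. Let $\lambda$ be its penalty. Its optimality conditions give $\|c\|_\infty\le\lambda$, with $|c_i|=\lambda$ for the added variables. Lemma 1, applied to $c_K/\lambda$, gives $g_j^Tc_K>\lambda$ for some $j$. The two corresponding columns have opposite values of $\nu_j$, so one of them has $c_j>\lambda$, a contradiction. ∎

## Appendix C: Proof of Theorem 2

We run tapered FLASH on the signal variables alone, and show that no noise variable would have interrupted it. The order of entry depends on the signs, so the residual is not a sum of independent terms. The main step is to show that changing one sign has little effect on the whole path. Put $\theta=(1+a)\eta$, which we take to be small. Constants in $O(\theta)$ are absolute.

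### C.1. The restricted path

Fix $\pi$. Call $z$ *admissible* if $\big||z_i|-|\beta_i|\big|\le\eta|\beta_i|$ for all $i\in K$. Regard $d$ as a continuous function of the level $\Lambda>0$, with $d=z$ for $\Lambda\ge\Lambda_1$. Put $v=(G-I)d$, so that $c_i=d_i+v_i$.

We have $\|c_K\|_\infty\le\Lambda$, and active correlations change at rate at most $1+a$. By Appendix A,
$$|d_i|\le\frac{\Lambda}{1-\eta},\qquad|\dot d_i|\le2(1+a),\qquad|v_i|\le2\eta\Lambda,\qquad|\dot v_i|\le\tfrac12,\tag{7}$$
where dots denote derivatives in $\Lambda$. The first bound shows that each variable enters at some level $\tau_i>0$. The third shows that its correlation then has the sign $s_i$ of $z_i$. Thus
$$\tau_i=|z_i|+s_iv_i(\tau_i),\qquad \tau_i/|\beta_i|\in[1-4\eta,1+4\eta],\tag{8}$$
and
$$d_i(\Lambda)=\begin{cases}z_i,&\Lambda\ge\tau_i,\\ s_i\Lambda^{1+a}\tau_i^{-a}-v_i(\Lambda),&\Lambda\le\tau_i.\end{cases}\tag{9}$$
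For $\Lambda<\tau_i$ these give $s_i\hat\beta_i\ge(\tau_i-\Lambda)/2>0$. So no coefficient crosses zero, and the fitted signs are those of $z$.

### C.2. Changing one coefficient

Let $\phi(x)=\min(x,x^{-a})$, and let $H$ be the entrywise absolute value of $G-I$. Put $Q=\{I-5(1+a)H\}^{-1}$. This matrix is symmetric and entrywise nonnegative, with row sums and spectral norm at most $1/(1-5\theta)$.

**Lemma 2.** *Let admissible vectors $z,z'$ differ only in coordinate $k$, with paths $d,d'$. For all $g\in\mathbb R^S$ and $\Lambda>0$,*
$$|g^T\{d(\Lambda)-d'(\Lambda)\}|\le\kappa\,\Lambda\,\phi(|\beta_k|/\Lambda)\,(Q|g|)_k.$$
*Here $\kappa=2+O(\theta)$ if $z_kz_k'<0$, and $\kappa=10(1+a)|z_k-z_k'|/|\beta_k|$ otherwise.*

*Proof.* Put
$$\psi(\Lambda)=\Lambda\phi(|\beta_k|/\Lambda)=\min(|\beta_k|,\Lambda^{1+a}|\beta_k|^{-a}).$$
Then $\psi$ is nondecreasing and $\psi(\Lambda)/\Lambda^{1+a}$ is nonincreasing. Let $N_i=\sup_\Lambda|d_i-d_i'|/\psi$. This is finite, because both paths are proportional to $\Lambda^{1+a}$ near zero and constant for large $\Lambda$. We have $|v_i-v_i'|\le(HN)_i\psi$.

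Suppose that $z_i$ and $z_i'$ have the same sign, and by symmetry that $\tau_i'\le\tau_i$. Put $U_i=(HN)_i+2|z_i-z_i'|/|\beta_k|$. By (8), $\psi(\tau_k')\ge|\beta_k|/2$. Since $z_i=z_i'$ for $i\ne k$, it follows that
$$|z_i-z_i'|+|v_i(\tau_i')-v_i'(\tau_i')|\le U_i\psi(\tau_i').$$
Combining this with (8) and $|\dot v_i|\le1/2$ gives
$$\tau_i-\tau_i'\le2U_i\psi(\tau_i').$$
For $\Lambda\ge\tau_i'$, (7) and (9) now give
$$|d_i-d_i'|\le|z_i-z_i'|+2(1+a)(\tau_i-\tau_i')\le5(1+a)U_i\psi(\Lambda).$$
For $\Lambda\le\tau_i'$, (9) gives
$$|d_i-d_i'|\le a(\Lambda/\tau_i')^{1+a}(\tau_i-\tau_i')+U_i\psi(\Lambda)\le(2a+1)U_i\psi(\Lambda).$$
Hence $N_i\le5(1+a)U_i$.

It remains to treat $i=k$ with opposite signs. For $\Lambda\le\min(\tau_k,\tau_k')$, (8) and (9) give
$$|d_k-d_k'|\le\{2+O(\theta)+(HN)_k\}\psi.$$
For larger $\Lambda$ we have $\psi\ge(1-4\theta)|\beta_k|$, while (7)–(9) bound $|d_k|$ and $|d_k'|$ by $\{1+O(\theta)\}|\beta_k|$. So $N_k\le2+O(\theta)+(HN)_k$.

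In all cases $N\le\kappa e_k+5(1+a)HN$ entrywise, where $e_k$ is the $k$th coordinate vector. Iterating gives $N\le\kappa Qe_k$, and the lemma follows. ∎

### C.3. Concentration at one level

The definition of $V$ gives $\sum_{b_i\le x}b_i^2\le Vx^2$ for all $x>0$. Also,
$$\phi(x)^2=(2+2a)\int_1^\infty x^2\,1\{x\le y\}\,y^{-3-2a}\,dy.$$
Therefore, at every level,
$$\sum_i\phi(b_i/\Lambda)^2\le(2+2a)V\int_1^\infty y^{-1-2a}\,dy=(1+\xi)V.\tag{10}$$

Fix a noise variable $j$ and a deterministic level $\Lambda$. Clip each entry of $\zeta$ to $[-\eta b_S,\eta b_S]$. This makes $z$ admissible and changes nothing on $\mathcal E$. Let $F=g_j^Td(\Lambda)/\Lambda$ for the resulting path, and let $\bar F$ be its average over the signs, given $\pi$ and $\zeta$.

The path is odd in $z$, so $\bar F$ is odd in $\zeta$ and has mean zero given $\pi$. Applying Lemma 2 one coordinate at a time shows that $\bar F$ is Lipschitz in $\zeta$, with constant
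$$10(1+a)\big\|Q|g_j|\big\|/b_S\le20(1+a)/b_S.$$
Write $\zeta=\sigma G^{-1/2}Z$ with $Z$ standard normal. By (3), the Lipschitz constant in $Z$ is at most $8\theta/\sqrt L$. Gaussian concentration gives
$$P(|\bar F|>16\theta)\le2p^{-2}.\tag{11}$$

Next, reveal the signs one at a time. This writes $F-\bar F=\sum_ks_kD_k$, where $D_k$ depends only on $\pi$, $\zeta$ and the earlier signs. Put $\phi_k=\phi(b_{\pi(k)}/\Lambda)$. By Lemma 2, $|D_k|\le w_k\phi_k$ for a deterministic vector $w=\{1+O(\theta)\}Q|g_j|$. It satisfies $\|w\|_\infty\le\omega\mu$ and $\|w\|\le\omega$, where $\omega=1+O(\theta)$. Take $\eta$ so small that $\omega\le2$ and $\omega^2(1-\xi^2)\le1$. Successive conditioning gives
$$\mathbb E\,e^{\pm2L(F-\bar F)}\le\mathbb E\prod_k\cosh(2Lw_k\phi_k).\tag{12}$$

In case (a), use $\cosh y\le e^{y^2/2}$ and (10). The right side of (12) is at most
$$\exp\{2L^2\omega^2\mu^2(1+\xi)V\}\le p^{1-\xi}.$$

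In case (b), put $R=S/(2VL)\ge(1-\xi)^{-2}$, so that $e^{4L\mu}\le R^{1/4}$. Since $\cosh y\le1+y^2e^{|y|}/2$, the $k$th factor in (12) is at most $1+2L^2R^{1/4}w_k^2\phi_k^2$. Expand the product. By Maclaurin's inequality and (10), the product of $\phi_k^2$ over any $r$ distinct indices has mean at most $\{(1+\xi)V/S\}^r$ under the random permutation. So the right side of (12) is at most
$$\exp\{2L^2R^{1/4}\omega^2(1+\xi)V/S\}\le\exp\{LR^{-3/4}/(1-\xi)\}\le p^{1-\xi/2}.$$

In both cases Markov's inequality gives
$$P(|F-\bar F|>1-\xi/8)\le2p^{-1-\xi/4}.\tag{13}$$

### C.4. The whole path

Apply (11) and (13) to every noise variable and every level $b_i(1/2+k/S)$ with $i\le S$ and $0\le k\le S$. There are at most $2p^{1+2\eta}$ pairs. If $\eta<\xi/8$, then with probability tending to one $\mathcal E$ holds and $|F|\le1-\xi/8+16\theta$ for all of them.

By (8), each entry level $\tau$ exceeds one of these levels by at most $2\tau/S$. Using (5), (7) and $\|g_j\|_1\le\sqrt{2S}$, we obtain
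$$|c_j(\tau)|\le\tau\{1-\xi/8+16\theta+6(1+a)/\sqrt S+2\eta\}<\tau.$$

Between consecutive entry levels, $|c_j|$ is a convex function of $\Lambda^{1+a}$, while $\Lambda$ is a concave function of it. So $|c_j(\Lambda)|<\Lambda$ from the first entry to the last. The full path therefore agrees with the restricted path until after all the signal variables have entered. This proves Theorem 2. ∎

Finally, we verify the budget bound stated after (4). By (8), the tiers enter one after another. Every step has $\delta_l\le1-t\le\log(1/t)$. Thus the steps between entries from one tier have
$$\sum\delta_l\le(1+a)\log\frac{1+4\eta}{1-4\eta}=O(\theta).$$
The other $q-1$ steps contribute at most one each, so the budget is at most $q\{1+O(\theta)\}$.

## Appendix D: Proof of Theorem 3

Rescale so that $b_1=1$. Then $b_S=2^{1-q}\le S^{-3}$. Choose $K_1\subseteq K$, with $K_1=K$ in (a) and $|K_1|=\lfloor S/L\rfloor$ in (b). Give the variables in $K_1$ common correlation $-\alpha$, where $\alpha=\eta/S$, and make all other pairs of signal variables orthogonal.

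Include a noise variable $j_0$ whose correlation is $\mu$ with each variable in $K_1$ and zero with the other signal variables. Such a unit vector exists because $g_{j_0}^TG^{-1}g_{j_0}\le2\mu^2S\le1$. In (b), also include the variables (6) from Lemma 1(a) with $W=S$, after setting the $K_1$ coordinates of each $g_j$ to zero. All remaining columns are orthogonal to the signal variables.

Put $D=\sum_{i\in K_1}d_i$. While only signal variables are active,
$$c_i=(1+\alpha)d_i-\alpha D\quad(i\in K_1),\qquad c_{j_0}=\mu D+\nu_{j_0}.\tag{14}$$

With probability tending to one, $\mathcal E$ holds together with two further events. First, by Chebyshev's inequality, $K_1$ contains at least $|K_1|/(3q)$ coefficients equal to each of $\pm1$. Second, $|\sum_{K_1}\beta_i|\ge2$, since a long sum of random signs is unlikely to lie in any given interval of length four. Negating $Y$ if necessary, we may assume that $D\ge1$ initially. Let $J=\{i\in K_1:\beta_i=-1\}$, and suppose that global FLASH succeeds with parameter $\delta$.

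**The set $J$ enters before the rest of $K_1$.** Suppose inductively that the active variables in $K_1$ belong to $J$ and have $c_i\le0$. The inverse of their Gram matrix has nonnegative entries, so their directions satisfy $h_i\le0$. Their coefficients therefore move away from zero, and $D$ does not decrease.

By (14), an inactive member of $J$ has
$$-c_i\ge(1+\alpha)(1-S^{-3})+\alpha D\ge1+\alpha.$$
Every member of $K_1\setminus J$ has
$$-(1+\alpha)(\tfrac12+S^{-3})-\alpha D\le c_i\le(1+\alpha)(1+S^{-3})-\alpha D.$$
This is smaller in absolute value, because $\alpha D>2S^{-3}$. The induction is complete.

**Large $\delta$.** Each step multiplies the active correlations by at most $1-\delta$. Since $D$ does not decrease, (14) shows that a member of $J$ that has been active for $k$ steps has $|\hat\beta_i|\ge1-(1-\delta)^k$. When the last member of $J$ enters, at least $|J|/3$ others have been active for at least $|J|/3$ steps. At that moment,
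$$D\ge\frac{|J|}3\big(1-e^{-\delta|J|/3}\big)\ge\frac{|J|}{18}\min(1,\delta|J|).$$

The entering variable has $|c_i|\le2+\alpha D$, while $c_{j_0}\ge\mu D-1$. As $\mu\ge2\alpha$, success requires $\mu D\le6$, and hence
$$\mu|J|\min(1,\delta|J|)\le108.\tag{15}$$
In (a) the left side is at least $400/3$, which proves that part. In (b) we have $|J|\ge S/(10L^2)$. For $\delta\ge1/(SL)$ the left side is then at least $\sqrt S/(142L^{11/2})\to\infty$, so (15) fails again.

**Small $\delta$.** It remains to treat $\delta<1/(SL)$ in (b). At $t=t_L$ all absolute correlations are at most $t_L\Lambda_l$. The rest of the step changes each active correlation by at most $\delta t_L\Lambda_l$. It therefore changes each inactive signal correlation by at most $2\eta\delta t_L\Lambda_l$, so $\Lambda_{l+1}\le(1+\delta)t_L\Lambda_l$.

Each step thus multiplies the active ratios $|c_i|/\Lambda_l$ by at least $(1-\delta)/(1+\delta)\ge1-2\delta$. These ratios stay above $1-2/L$ through step $S$. Since $|h_i-c_i|\le2\eta\Lambda_l$, no coefficient crosses zero.

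At the start of step $S$, let $u_i=c_i/\Lambda_S$ on $K\setminus K_1$ and $u_i=0$ on $K_1$. Then $\|u\|^2\ge(1-4\eta)S$ and $\Lambda_S\ge b_S/2$. Because $d_i=c_i$ on $K\setminus K_1$, Lemma 1 and (5) give a noise variable with $c_j\ge(1+\xi/4)\Lambda_S-\eta b_S>\Lambda_S$. This is a contradiction. ∎
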